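# A SHORT CONVERGENCE PROOF FOR THE DUAL RIEMANNIAN ADMM ON SDPS WITH UNIT DIAGONAL

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the convergence theorem of Wang, Hu, and Xia for `ManiDSDP`, a dual Riemannian alternating direction method of multipliers (ADMM) for semidefinite programs with unit diagonal. The theorem says that every limit point of the iterates is a KKT point. We assume that the coefficient matrices are linearly independent, that the initial multiplier satisfies its affine constraint, that the penalty factors stay away from zero, and that the eigenvalue tolerances of the subproblems are summable. The proof sums one exact identity for the change of the dual objective. Unlike the original proof, it uses no reference KKT point, no gradient tolerance, and no upper bound on the penalty factors.

**Key words.** semidefinite programming, Burer-Monteiro factorization, alternating direction method of multipliers, augmented Lagrangian method, dual ascent, global convergence

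**AMS subject classifications.** Primary, 90C22; Secondary, 90C25, 90C30

## 1. Introduction.

This paper concerns an algorithm for the following semidefinite program (SDP):

$$\text{(DSDP)} \qquad \begin{cases} \inf\limits_{y\in\mathbb{R}^m} & b^\intercal y \\ \text{s.t.} & S = \mathcal{A}^*(y) - C \succeq 0, \\ & \operatorname{diag}(S) = 1. \end{cases}$$

Here $b\in\mathbb{R}^m$, $C$ lies in the space $\mathbb{S}_n$ of real symmetric $n\times n$ matrices, and $\mathcal{A}:\mathbb{S}_n\to\mathbb{R}^m$ is linear with adjoint $\mathcal{A}^*$. Our only standing hypothesis on the data is the following.

ASSUMPTION 1.1. *$\mathcal{A}\mathcal{A}^*$ is nonsingular.*

Moment relaxations of binary quadratic programs are typical instances of (DSDP), and their solutions often have low rank. This structure can be exploited by the factorization of Burer and Monteiro [2], which has been combined with Riemannian optimization [5] and with augmented Lagrangian methods (ALM) [7, 10]. In this line of work, Wang, Hu, and Xia [8] introduced `ManiDSDP` and proved that its limit points are KKT points when the subproblems are solved with summable errors [8, Theorem 5.1].

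Their proof follows the pattern of [7, Section 4.3]. It fixes a KKT point, compares the iterates with it through a chain of estimates [8, (5.4)–(5.9)], and deduces a recursion for the squared distance between the current and the optimal multiplier. A revision [9] recasts the method as an ALM. According to its introduction, on which we rely for this description, it uses a Lyapunov argument under a delayed forcing condition and obtains further conclusions, such as convergence of the multipliers. Our subject is the theorem of [8].

We follow the dual objective value instead of a distance. This idea is classical. The ALM is a proximal point method on the dual problem [6], and proximal methods can be analyzed as descent methods [3, 4]. Closest to our argument, Andrews, Carpentier, and Taylor [1, Proposition 2.2] telescope dual values of an inexact ALM without assuming a dual solution. They work with auxiliary exact proximal points and require, among other things, summable square roots of the scaled subproblem errors. For `ManiDSDP`, the ascent can be read directly from the computed iterates. Our contributions are as follows.

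• We show that in one iteration the dual objective changes by exactly $\sigma_k\|R^{k+1}\|^2+\langle X^k,S^{k+1}\rangle$, where $\sigma_k$ is the penalty factor, $R^{k+1}$ is the residue of the affine constraint, and $X^k$ is the dual matrix. Summing this identity proves [8, Theorem 5.1] in a few lines, without invoking any result from the literature.

• The proof needs fewer hypotheses than [8]. It keeps Assumption 1.1, the normalization of the initial multiplier, the lower bound on the penalty factors, and the summable eigenvalue tolerances. It drops the gradient tolerance, the upper bound on the penalty factors, strong duality, and the existence of an optimal solution.

Section 2 fixes notation, and Section 3 recalls the algorithm. The theorem is stated and proved in Section 4. Section 5 concludes.

## 2. Notation and preliminaries.

We write $\langle A,B\rangle=\operatorname{Tr}(A^\intercal B)$ and $\|A\|=\langle A,A\rangle^{1/2}$. The vector of diagonal entries of $A$ is $\operatorname{diag}(A)$, and $\operatorname{Diag}(z)$ is the diagonal matrix with diagonal $z$. Set

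$$\mathcal{M}:=\{S\in\mathbb{S}_n \mid S\succeq0,\ \operatorname{diag}(S)=1\}.$$

Since $X-\lambda_{\min}(X)I\succeq0$ and $\operatorname{Tr}(S)=n$, we have

$$\langle X,S\rangle\ge n\lambda_{\min}(X)\qquad\text{for } X\in\mathbb{S}_n,\ S\in\mathcal{M}. \tag{2.1}$$

The problem dual to (DSDP) is

$$\text{(PSDP)} \qquad \begin{cases} \sup\limits_{X\succeq0,\ z\in\mathbb{R}^n} & \langle C, X + \operatorname{Diag}(z)\rangle + \sum_{i=1}^n z_i \\ \text{s.t.} & \mathcal{A}(X + \operatorname{Diag}(z)) = b. \end{cases}$$

A quadruple $(S,y,X,z)$ is a *KKT point* of (DSDP) if

$$S\in\mathcal{M},\quad \mathcal{A}^*(y)-S-C=0,\quad X\succeq0,\quad \mathcal{A}(X+\operatorname{Diag}(z))=b,\quad \langle X,S\rangle=0. \tag{2.2}$$

The last condition is equivalent to $XS=0$, because $\langle X,S\rangle=\|X^{1/2}S^{1/2}\|^2$ for $X,S\succeq0$.

## 3. The `ManiDSDP` algorithm.

Algorithm 3.1 is the outer iteration of [8, Algorithm 5.1]. We write it in terms of $W^k:=\widetilde{X}^k+D$, where $\widetilde{X}^k$ is the multiplier of [8] and $D:=\mathcal{A}^*((\mathcal{A}\mathcal{A}^*)^{-1}b)$.

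**Algorithm 3.1** `ManiDSDP` (outer iteration)

**Input:** $\mathcal{A},b,C$, $\sigma_0>0$, and $W^0\in\mathbb{S}_n$ with $\mathcal{A}(W^0)=b$

**for** $k=0,1,2,\dots$ **do**

1. Obtain from the subproblem solver a matrix $Y^{k+1}$ with $n$ rows, each of unit length;
2. $S^{k+1}\leftarrow Y^{k+1}(Y^{k+1})^\intercal$;
3. $y^{k+1}\leftarrow(\mathcal{A}\mathcal{A}^*)^{-1}\mathcal{A}(S^{k+1}+C)$;
4. $R^{k+1}\leftarrow\mathcal{A}^*(y^{k+1})-S^{k+1}-C$;
5. $W^{k+1}\leftarrow W^k-\sigma_kR^{k+1}$;
6. $z^{k+1}\leftarrow\operatorname{diag}(W^{k+1}S^{k+1})$;
7. $X^{k+1}\leftarrow W^{k+1}-\operatorname{Diag}(z^{k+1})$;
8. Choose $\sigma_{k+1}>0$;

**end for**

Three comments relate this description to [8].

- In [8], Step 1 approximately minimizes an augmented Lagrangian by a Riemannian trust-region method, with a varying number of columns. We use only its consequence $S^{k+1}\in\mathcal{M}$ and the accuracy test (4.1) below.
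- The condition $\mathcal{A}(W^0)=b$ means $\mathcal{A}(\widetilde{X}^0)=0$. It is implicit in [8], whose proof uses $\mathcal{A}(\widetilde{X}^k)=0$ while its updates leave $\mathcal{A}(\widetilde{X}^k)$ unchanged. The revision [9] sets $\widetilde{X}^0=0$ explicitly.
- The rule [8, (5.1)] takes $\sigma_{k+1}$ to be one of $\max\{\sigma_k/\gamma,\sigma_{\min}\}$, $\min\{\gamma\sigma_k,\sigma_{\max}\}$, and $\sigma_k$, where $\gamma>1$ and $\sigma_{\max}>\sigma_{\min}>0$. Hence $\sigma_k\ge\min\{\sigma_0,\sigma_{\min}\}>0$ for all $k$.

## 4. Global convergence.

In [8, Theorem 5.1], the subproblem is stopped when $\|X^{k+1}Y^{k+1}\|\le\varepsilon_k$ and $\lambda_{\min}(X^{k+1})\ge-\tau_k$, with both tolerances summable. That theorem is therefore contained in the following one.

THEOREM 4.1. *Let Assumption 1.1 hold, and run Algorithm 3.1 with $\inf_k\sigma_k>0$. Suppose that*

$$\lambda_{\min}(X^{k+1})\ge-\tau_k\quad\text{for all } k\ge0, \tag{4.1}$$

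*where $\tau_k\ge0$ and $\sum_{k=0}^\infty\tau_k<\infty$. Then every limit point of $\{(S^k,y^k,X^k,z^k)\}_{k\ge1}$ is a KKT point of* (DSDP).

For $k\ge1$, put

$$d_k:=\langle W^k,S^k+C\rangle.$$

By Steps 6 and 7, this is the objective of (PSDP) evaluated at $(X^k,z^k)$. We first record three identities.

LEMMA 4.2. *For all $k\ge1$ and $S\in\mathcal{M}$,*

$$\mathcal{A}(W^k)=b, \tag{4.2}$$

$$\langle X^k,S\rangle=\langle W^k,S-S^k\rangle, \tag{4.3}$$

$$d_{k+1}-d_k=\sigma_k\|R^{k+1}\|^2+\langle X^k,S^{k+1}\rangle. \tag{4.4}$$

*Proof.* Steps 3 and 4 give $\mathcal{A}(R^{k+1})=0$ for all $k\ge0$, so Step 5 preserves $\mathcal{A}(W^k)=b$. Since $\operatorname{diag}(S)=1$, we have $\langle\operatorname{Diag}(z^k),S\rangle=\sum_iz_i^k=\langle W^k,S^k\rangle$, which gives (4.3). Finally,

$$\begin{aligned}
d_{k+1}-d_k&=\langle W^{k+1}-W^k,\,S^{k+1}+C\rangle+\langle W^k,\,S^{k+1}-S^k\rangle\\
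&=\langle-\sigma_kR^{k+1},\,\mathcal{A}^*(y^{k+1})-R^{k+1}\rangle+\langle X^k,S^{k+1}\rangle
\end{aligned}$$

by Steps 4 and 5 and (4.3). The first term equals $\sigma_k\|R^{k+1}\|^2$ because $\mathcal{A}(R^{k+1})=0$. ∎

*Proof of Theorem 4.1.* By (2.1) and (4.1), $\langle X^k,S^{k+1}\rangle\ge-n\tau_{k-1}$. Summing (4.4) thus gives, for every $N\ge2$,

$$\sum_{k=1}^{N-1}\sigma_k\|R^{k+1}\|^2\le d_N-d_1+n\sum_{k=0}^\infty\tau_k. \tag{4.5}$$

Let $N\to\infty$ along a subsequence on which $(S^N,y^N,X^N,z^N)$ tends to the given limit point. On this subsequence $d_N=\langle X^N+\operatorname{Diag}(z^N),S^N+C\rangle$ converges, so (4.5) shows that $\sum_k\sigma_k\|R^{k+1}\|^2<\infty$. As $\inf_k\sigma_k>0$, we get $R^k\to0$.

By Steps 2, 4, and 7, together with (4.1), (4.2), and (4.3) with $S=S^N$,

$$\begin{gathered}
S^N\in\mathcal{M},\qquad \mathcal{A}^*(y^N)-S^N-C=R^N,\qquad X^N\succeq-\tau_{N-1}I,\\
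\mathcal{A}(X^N+\operatorname{Diag}(z^N))=b,\qquad \langle X^N,S^N\rangle=0.
\end{gathered}$$

Since $R^N\to0$ and $\tau_{N-1}\to0$, these relations become (2.2) in the limit. ∎

The identities (4.2) and $\langle X^k,S^k\rangle=0$ also appear in [9, Lemmas 3.2 and 3.3]. The saving over [8] comes from (4.4), which pairs $X^k$ with the next iterate rather than with an optimal solution.

Like [8, Theorem 5.1], Theorem 4.1 does not assert that a limit point exists. The intermediate statement $R^k\to0$ of [8, Lemma 5.3] does not require one, and we recover it from feasibility alone.

COROLLARY 4.3. *Under the hypotheses of Theorem 4.1, suppose that $y$ is feasible for* (DSDP). *Then*

$$\sum_{k=1}^\infty\sigma_k\|R^{k+1}\|^2\le b^\intercal y-d_1+n\sum_{k=0}^\infty\tau_k,$$

*and in particular $R^k\to0$.*

*Proof.* Let $S=\mathcal{A}^*(y)-C\in\mathcal{M}$. By (4.2), (4.3), (2.1), and (4.1),

$$b^\intercal y-d_N=\langle W^N,S-S^N\rangle=\langle X^N,S\rangle\ge-n\tau_{N-1}.$$

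Insert this into (4.5), whose derivation did not use a limit point, and let $N\to\infty$. ∎

*Remark* 4.4. A reference KKT point need not exist, even if (DSDP) is solvable and the duality gap is zero. Consider minimizing $y\in\mathbb{R}$ subject to

$$S(y)=\begin{bmatrix}1&1&y\\1&1&0\\y&0&1\end{bmatrix}\succeq0,$$

so that $b=1$, $C=-S(0)$, and $\mathcal{A}(X)=2X_{13}$. Since $\det S(y)=-y^2$, the only feasible point is $y=0$. Problem (PSDP) maximizes $-\langle S(0),X\rangle\le0$ over $X\succeq0$ with $2X_{13}=1$. For $t>0$, the matrix $X=uu^\intercal$ with $u=(\frac1{2t},-\frac1{2t},t)^\intercal$ is feasible with value $-t^2$, so both optimal values are $0$. However, $XS(0)=0$ forces the third column of $X$ to vanish, which contradicts $2X_{13}=1$. This instance has no KKT point, but it is feasible, as Corollary 4.3 requires.

## 5. Conclusions and future work.

The convergence theorem for `ManiDSDP` follows from the identity (4.4). Under (4.1), each iteration raises the dual objective by at least $\sigma_k\|R^{k+1}\|^2$, up to a summable error. A limit point or a feasible point bounds the total increase, so the residues vanish when the penalty factors stay away from zero.

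The argument does not address the number of inner iterations needed to meet (4.1), or the fast convergence observed in [8]. It would also be interesting to know whether $\sum_k\tau_k<\infty$ can be weakened to $\tau_k\to0$ in Theorem 4.1.
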